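# Group Solvability with Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study groups of learning agents in which each agent knows one reduct of a first-order structure. The agents exchange true literals and must converge to a common true sentence. For each pattern of overlap among their vocabularies, and each countable number of nested limits, consider the assertion that such a group solves every problem settled by its pooled knowledge. We determine all implications among these assertions. They are generated by one rule, the formation of **committees**, and any set of assertions can be forced to hold together with its consequences under this rule and no others. In particular, for every $k$ it is consistent that $k$ agents solve all such problems while $k+1$ agents cannot settle a specific $\forall\exists$-sentence. The theorem also classifies the possible successor levels of Borel universal functions in all dimensions at once. For Borel strategies and elementary classes we characterize solvability syntactically.

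**Contents**

1. Introduction
2. The Distributed Solvability Paradigm
3. Committees
4. Completeness
5. Separation Results
6. Borel Solvability
7. Final Notes

## 1 Introduction

Agostini and Montagna [AM01] ask what a group of learning agents can achieve beyond its members. In their paradigm all members have the same background world, and a leader who knows the answer passes it on. Every problem that has an answer is then solvable [AM01, Thm. (69)]. We take up the case in which no member knows the answer. Each agent has complete knowledge of one part of the world, and the parts together determine a correct sentence.

(1) Can a group learn everything that it collectively knows?

The agents cannot simply pool their knowledge, because at any time they have exchanged only finitely many literals. Under the continuum hypothesis a leadership convention nevertheless gives a positive answer to (1), and in other models of set theory the answer is negative. For two agents both facts follow from classical results on rectangles. The remaining problem is how the answer depends on the group. Does success for pairs bring success for triples? How much does shared knowledge help? Can a more patient criterion of convergence make up for a larger group?

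Theorem (14) settles these questions for all finite groups and all countable orders of convergence. A group can divide into committees, let each committee reach its conclusions in the limit, and then treat the committees as agents. We prove that *no other general method exists*: every ZFC-provable implication between positive answers to (1) comes from iterating this construction. For example, let $\rho(n)$ be the number of nested limits needed by $n$ agents with disjoint vocabularies. Then monotonicity and $\rho(mn)\le\rho(m)+\rho(n)$ are the only constraints on $\rho(2),\rho(3),\dots$.

Section 2 presents the paradigm and Section 3 the committee rule. Completeness is proved in Section 4, and its consequences are drawn in Section 5. Section 6 treats Borel strategies, for which solvability of elementary problems is absolute. Earlier work is discussed in Section 7.

### 1.1 A Note on Notation

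We work in ZFC, and refer to [Kun80] for forcing. The natural numbers are $N$, and $\mathfrak c=2^{\aleph_0}$. The letters $a,d,e,h$ range over countable ordinals, and $+$ is ordinal addition. The symbol $\infty$ exceeds all of them and absorbs sums. For a finite sequence $\sigma$ and $j\in N$, $\sigma j$ is $\sigma$ followed by $j$.

For $h\ge1$ fix a sequence $(h[j])_{j\in N}$. It is constantly $h-1$ if $h$ is a successor. If $h$ is a limit, it is strictly increasing with supremum $h$, and $h[0]\ge 2$. The tree $T_h$ has the empty sequence as its root, of **height** $h$. A node $\sigma$ of height $\mathrm{ht}(\sigma)\ge1$ has children $\sigma j$ of height $\mathrm{ht}(\sigma)[j]$, for $j\in N$. Nodes of height $0$ are **leaves**. They are exactly the children of the nodes of height $1$.

## 2 The Distributed Solvability Paradigm

### 2.1 A First-Order Framework

Vocabularies $\mathcal L$ are countable. As in [AM01], $\mathcal L_{sen}$ is the set of sentences and $\mathcal L_{basic}$ the set of literals in the variables $v_0,v_1,\dots$, with equality written $\doteq$. Unless otherwise stated, structures have domain $N$. An **environment** for a structure lists the literals true in it under $v_m\mapsto m$, with repetitions allowed.

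### 2.2 Components

**2.2.1 Groups.** A **pattern** is a finite nonempty family $\mathsf V$ of finite nonempty subsets of $N$. Its members are **views**, and the elements of $I=\bigcup\mathsf V$ are its **sources**. There is one agent for each view.

(2) *Example:* In the pattern $\mathsf D_n=\{\{0\},\dots,\{n-1\}\}$ the agents have disjoint knowledge. In $\mathsf F=\{\{0,1\},\{0,2\},\{1,2\}\}$ each agent misses one of three sources.

**2.2.2 Worlds and contexts.** Let $\mathcal L_i$, $i\in I$, be disjoint subvocabularies of $\mathcal L$. They need not exhaust $\mathcal L$. For $V\subseteq I$, write $\mathcal S_V$ for the reduct of $\mathcal S$ to $\mathcal L_V=\bigcup_{i\in V}\mathcal L_i$.

(3) DEFINITION: A **problem** with pattern $\mathsf V$ consists of such vocabularies, a set $\mathbf K$ of $\mathcal L$-structures, and a nonempty context $\pi\subseteq\mathcal L_{sen}$. It is **determinate** if there is a function $F$ into $\pi$ with $\mathcal S\models F(\mathcal S_I)$ for all $\mathcal S\in\mathbf K$.

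Thus a problem is determinate when one agent who knew all the sources could answer it.

**2.2.3 Agents.** A **history** is a finite sequence of $\mathsf V$-indexed tuples of literals. An **ability** maps histories to $\mathcal L_{basic}\times\mathcal L_{sen}$. The two outputs are the **action** and the **guess**. A **convention** assigns an ability $\Psi_{V,\mathcal A}$ to every view $V$ and every $\mathcal L_V$-structure $\mathcal A$. Until Section 6, conventions are arbitrary functions.

**2.2.4 Dynamics.** In the world $\mathcal S$, agent $V$ uses $\Psi_{V,\mathcal S_V}$. At each stage all agents apply their abilities to the history of earlier actions. Actions are public and guesses are private. The play depends only on $\mathcal S_I$.

**2.2.5 Success.** For $d\ge1$ fix a bijection $\#$ from the leaves of $T_d$ onto $N$. Given guesses $\theta_0,\theta_1,\dots$, label each leaf $\tau$ by $\theta_{\#\tau}$. Label any other node by $\theta$ if all but finitely many of its children have label $\theta$. The guesses **converge to $\theta$ with order $d$** if every node receives a label and the root receives $\theta$. Order $1$ is ordinary stabilization, and finite order $d$ means $d$ nested limits.

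(4) DEFINITION: A convention **solves** $(\mathbf K,\pi)$ **with order** $d$ if for every $\mathcal S\in\mathbf K$:

- (a) the actions of each agent $V$ form an environment for $\mathcal S_V$;
- (b) there is $\theta\in\pi$, true in $\mathcal S$, to which the guesses of every agent converge with order $d$.

(5) DEFINITION: For $d\geq 1$, the **assertion** $[\mathsf V,d]$ says that every determinate problem with pattern $\mathsf V$ is solvable with order $d$.

(6) *Example:* The **common witness problem** $\mathbf{CW}_n$ has pattern $\mathsf D_n$. Agent $i$ knows a binary relation $R_i$, all structures are possible, and $\pi=\{\theta,\neg\theta\}$ with
$$\theta=\forall x\,\exists y\,(R_0xy\wedge\dots\wedge R_{n-1}xy).$$

### 2.3 Solvable Problems

Fix a pattern $\mathsf V$ and a product $X=\prod_{i\in I}X_i$. A subset of $X$ **depends on** $s\subseteq I$ if membership of $x$ in it is determined by the restriction $x|s$.

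(7) DEFINITION: A **box** is a set $\bigcap_{V\in\mathsf V}B_V$ in which each **side** $B_V$ depends on $V$. Let $\Pi_0$ be the class of boxes. For $h\ge1$, let $\Sigma_h$ consist of the countable unions of sets from $\bigcup_{e<h}\Pi_e$, and let $\Pi_h$ consist of their complements.

Boxes are closed under finite intersections, and the complement of a box is a finite union of boxes. So the usual facts hold. The classes increase with $h$, and $\Sigma_h$ is closed under countable unions and finite intersections. All the classes are preserved by preimages under coordinatewise maps.

A **scheme** on $T_h$ assigns a box $P_\tau$ to each leaf and the set $P_\sigma=X\setminus\bigcup_jP_{\sigma j}$ to every other node. By induction, padding with empty sets, the $\Pi_h$ sets are exactly the sets at the roots of schemes on $T_h$. Hence the $\Sigma_{d+1}$ sets are the sets $\bigcup_jP_{\langle j\rangle}$ for schemes on $T_{d+1}$.

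In the next lemma $X_i$ is the set of all $\mathcal L_i$-structures, so that $\mathcal S_I\in X$.

(8) LEMMA: $(\mathbf K,\pi)$ is solvable with order $d$ if and only if there are $P_l\in\Pi_d$ and $\theta_l\in\pi$, for $l\in N$, such that for every $\mathcal S\in\mathbf K$:

- (a) $\mathcal S_I\in P_l$ for some $l$;
- (b) $\mathcal S\models\theta_l$ whenever $\mathcal S_I\in P_l$.

*Proof:* Suppose that a convention solves the problem, and fix an agent. The play on $x$ begins with a given history exactly when each agent, on each proper initial segment, takes the action recorded there. This condition defines a box. It still does if we add that the fixed agent then guesses $\theta$. So the set where this agent guesses $\theta$ at a given stage is $\Sigma_1$, and so is its complement.

Work relative to $\{\mathcal S_I\mid\mathcal S\in\mathbf K\}$. A node $\sigma$ has label $\theta$ iff for some $m$, all $\sigma j$ with $j\ge m$ have label $\theta$. By induction, the set where $\sigma$ has label $\theta$ is relatively $\Sigma_{\mathrm{ht}(\sigma)+1}$. It is also relatively $\Pi_{\mathrm{ht}(\sigma)+1}$, since there are countably many labels. At the root this gives the required sets.

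For the converse we prove the following by induction on $h\ge1$. Given $P_l\in\Pi_h$ and sentences $\theta_l$, there are functions $F_\tau$ on $X$, for the leaves $\tau$ of $T_h$, with two properties. Each is determined by membership in finitely many boxes. For $x\in\bigcup_lP_l$, the leaf labels $F_\tau(x)$ induce a label at every node, and the root receives $\theta_l$ for the least $l$ with $x\in P_l$.

Write $P_l=X\setminus\bigcup_jP_{l,j}$ with $P_{l,j}\in\Pi_{h[j]}$. Let $F_m(x)=\theta_l$ for the least $l\le m$ with $x\notin\bigcup_{j\le m}P_{l,j}$, and let $F_m(x)=\theta_0$ if there is none. On $\bigcup_lP_l$ the $F_m$ stabilize to the required value. If $h=1$, they are the required functions. Otherwise the fibres of $F_m$ are $\Sigma_{h[m]+1}$. So $X$ is covered by countably many $\Pi_{h[m]}$ sets on which $F_m$ is constant, and the induction hypothesis applies at the node $\langle m\rangle$.

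Now take $h=d$ and enumerate the countably many boxes used. At stage $2m$ each agent plays $v_1\doteq v_1$ or $v_0\doteq v_0$, according as its side of the $m$th box contains $x$ or not. At stage $2m+1$ it plays the $m$th atomic formula of its vocabulary or the negation, whichever is true. At stage $\#(\sigma j)$ everyone guesses $F_{\sigma j'}(x)$, where $j'\le j$ is largest such that all boxes needed for $F_{\sigma j'}$ have been reported. If there is no such $j'$, they guess $\theta_0$. For fixed $\sigma$, $j'$ tends to infinity with $j$. So all nodes other than leaves receive the intended labels. ■

(9) COROLLARY: $[\mathsf V,d]$ holds if and only if every subset of $\mathfrak c^I$ is $\Sigma_{d+1}$.

*Proof:* The right side passes to products whose factors have size at most $\mathfrak c$. Applying it to the fibres of $F$ in Definition (3) gives the sets required by Lemma (8).

Conversely, let each $\mathcal L_i$ consist of one unary predicate, so that $|X_i|=\mathfrak c$, and let $A\subseteq X$. Add a unary predicate $Q$ belonging to no $\mathcal L_i$. Let $\mathbf K$ consist of the $\mathcal S$ in which $Q$ is nonempty iff $\mathcal S_I\in A$. With context $\{\exists xQx,\neg\exists xQx\}$ this problem is determinate, and Lemma (8) shows that $A\in\Sigma_{d+1}$. ■

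The next proposition is essentially due to Kunen and Rao. It can be read as a leadership convention. The leader holds the largest countable ordinal, and identifies the other agents' ordinals by enumeration.

(10) PROPOSITION: Under the continuum hypothesis, $[\mathsf V,1]$ holds for every $\mathsf V$.

*Proof:* Choose surjections $g_\alpha:N\to\alpha+1$ for $\alpha<\omega_1$. Then $\omega_1^I$ is covered by the countably many sets
$$P_{l,m}=\{x\mid x_i=g_{x_l}(m_i)\text{ for all }i\in I\},\qquad l\in I,\ m\in N^I.$$
Code countable ordinals by distinct binary sequences. An inequality is witnessed by one digit, so $P_{l,m}\in\Pi_1$. On $P_{l,m}$ the coordinate $x_l$ determines $x$. Hence every subset of $P_{l,m}$ is its intersection with a box, and every subset of $\omega_1^I$ is $\Sigma_2$. ■

## 3 Committees

Suppose that $[\mathsf V,a]$ holds, and that a group with pattern $\mathsf W$ wants to use this fact. It sorts its sources into bundles, one for each source of $\mathsf V$. An agent of $\mathsf V$ is then played by a committee, which must be able to answer any question about the bundles in that agent's view.

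(11) DEFINITION: Let $\Gamma$ be a set of assertions, and let $\mathsf W$ be a pattern with set of sources $J$. Define families $K_d$ of subsets of $J$ by recursion on $d\ge0$. Put $s\in K_d$ if either:

- (a) $s$ is included in a view of $\mathsf W$; or
- (b) there are $[\mathsf V,a]\in\Gamma$, an ordinal $e$ with $e+a\le d$, and a map $\phi:s\to\bigcup\mathsf V$ such that $\phi^{-1}(V)\in K_e$ for all $V\in\mathsf V$.

We say that $[\mathsf W,d]$ is **derivable** from $\Gamma$ (written: $\Gamma\vdash[\mathsf W,d]$) if $J\in K_d$.

The families $K_d$ increase with $d$ and are closed under subsets. Members of $\Gamma$ are derivable. Only the least order attached to each pattern in $\Gamma$ matters, so we may assume that $\Gamma$ is countable.

(12) *Example:*

- (a) $[\mathsf D_k,a]\vdash[\mathsf W,a]$ whenever at most $k$ views of $\mathsf W$ cover its sources.
- (b) $[\mathsf D_m,e],[\mathsf D_n,a]\vdash[\mathsf D_{mn},e+a]$. Here there are $n$ committees of $m$ agents.
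- (c) $[\mathsf F,1]\vdash[\mathsf W,1]$ iff there are three views of $\mathsf W$, repetitions allowed, such that each source lies in at least two of them.

(13) PROPOSITION: If all members of $\Gamma$ hold and $\Gamma\vdash[\mathsf W,d]$, then $[\mathsf W,d]$ holds.

*Proof:* We show by induction on $d$ that every $A\subseteq\mathfrak c^J$ depending on some $s\in K_d$ is $\Sigma_{d+1}$ for $\mathsf W$. In case (11)(a), $A$ is a box.

In case (11)(b), regard $\mathfrak c^s$ as the product of the factors $\mathfrak c^{\phi^{-1}(i)}$, each of size at most $\mathfrak c$. By Corollary (9), $A$ is $\Sigma_{a+1}$ for $\mathsf V$. A side of a $\mathsf V$-box depends on some $\phi^{-1}(V)\in K_e$. Since $e<d$, every $\mathsf V$-box is $\Sigma_{e+1}$ for $\mathsf W$. By induction on $h\ge1$, every $\Sigma_h$ set for $\mathsf V$ is $\Sigma_{e+h}$ for $\mathsf W$. Thus $A\in\Sigma_{e+a+1}\subseteq\Sigma_{d+1}$. ■

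## 4 Completeness

Our main result is the converse of Proposition (13), in a strong form.

(14) THEOREM: (Completeness Theorem) Assume GCH, and let $\Gamma$ be any set of assertions. There is a ccc partial order forcing that $\mathfrak c=\aleph_{\omega+1}$ and that, for every pattern $\mathsf W$ and every countable $d\ge1$,
$$[\mathsf W,d]\text{ holds}\quad\text{if and only if}\quad\Gamma\vdash[\mathsf W,d].$$

Informally, the proof runs as follows. For each member of $\Gamma$ we add a generic scheme whose set contains a copy of every relation. Conditions promise that particular tuples lie in particular sets of the scheme. To refute an underivable assertion, we fix one input $x$ and give each promise a rank, which measures how many limits the agents holding $x$ need in order to be affected by it. A $\Pi_h$ fact about $x$ can always be forced by promises of rank at most $h$. Ranks grow just as the committee rule prescribes, so a generic coin attached to the whole of $x$ remains out of reach.

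Throughout this section GCH holds, $\Gamma$ is countable, and $\lambda=\aleph_{\omega+1}$.

### 4.1 Conditions

Choose pairwise disjoint sets $\Lambda_{\gamma,i}\subseteq\lambda$ of size $\lambda$, for $\gamma=[\mathsf V,a]\in\Gamma$ and $i\in\bigcup\mathsf V$. A **tuple** of type $\gamma$ is a set $t=\{t_i\mid i\in\bigcup\mathsf V\}$ with $t_i\in\Lambda_{\gamma,i}$. Its **faces** are the sets $\{t_i\mid i\in V\}$ for $V\in\mathsf V$. A tuple is the union of its faces, and a face determines its type.

(15) DEFINITION: There are three kinds of **atoms**, each with a finite **support**. Below, $b\in\{0,1\}$, and $f$ and $t$ are a face and a tuple of type $[\mathsf V,a]$.

- A **coin** $(\xi,b)$, with $\xi<\lambda$, has support $\{\xi\}$.
- A **bit** $(f,\tau,b)$, with $\tau$ a leaf of $T_{a+1}$, has support $f$.
- A **mark** $(t,\sigma)$, with $\sigma\in T_{a+1}$ neither the root nor a leaf, has support $t$. It is a **top mark** if $\sigma$ is a child of the root, that is, if $\mathrm{ht}(\sigma)=a$.

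A **clash** is a set of atoms of one of these forms:

- (C1) two coins, or two bits, differing only in $b$;
- (C2) two marks $(t,\sigma)$ and $(t,\sigma j)$;
- (C3) a mark $(t,\sigma)$ with $\mathrm{ht}(\sigma)=1$, together with the bits $(f,\sigma j,1)$ for one $j$ and all faces $f$ of $t$.

We define $\mathbb P_\xi$ for $\xi\le\lambda$, and $\dot B_\xi$ for $\xi<\lambda$, by recursion. A **$\xi$-name** is any set of pairs $(u,q)$ with $u$ a finite subset of $\xi$ and $q\in\mathbb P_\xi$. Each $\dot B_\xi$ will be a $\xi$-name.

A top mark $(t,\sigma)$ is **justified** in a set $p$ of atoms if
$$(t\setminus\{\max t\},q)\in\dot B_{\max t}\quad\text{for some }q\subseteq p.$$
Let $\mathbb P_\xi$ consist of the finite sets of atoms with supports included in $\xi$ that contain no clash and in which every top mark is justified.

For $\zeta<\lambda$ there are at most $\lambda$ many $\zeta$-names, and each is a $\xi$-name for all $\xi\ge\zeta$. By the usual bookkeeping, arrange that every $\zeta$-name occurs as $\dot B_\xi$ for cofinally many $\xi$ in every $\Lambda_{\gamma,i}$.

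Let $\mathbb P=\mathbb P_\lambda$, with larger sets as stronger **conditions**. Justification is preserved by supersets. Hence *two conditions are compatible iff their union contains no clash*, and in that case the union is a condition. Write $\mathrm{supp}(p)$ for the union of the supports of the atoms of $p$. Fix a sufficiently large regular cardinal $\chi$.

(16) LEMMA:

- (a) $\mathbb P$ is ccc and forces $\mathfrak c=\lambda$.
- (b) If $\mathbb P\in M\prec H(\chi)$ and $p\in\mathbb P$, then some condition $q\in M$ includes $p\cap M$ and is compatible with $p$.

*Proof:* Suppose that conditions $p,q$ have the same atoms with support included in $\mathrm{supp}(p)\cap\mathrm{supp}(q)$. We claim that they are compatible. Every clash has an atom whose support includes the supports of the others. If a clash in $p\cup q$ has this atom in $p$, then all its atoms lie in $p$, which is impossible. The same holds for $q$.

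There are countably many atoms with support in a given finite set. So the claim and the $\Delta$-system lemma give the ccc. The coins add $\lambda$ reals, and $|\mathbb P|^{\aleph_0}=\lambda$. This proves (a).

For (b), let $R=\mathrm{supp}(p)\cap M$. Then $p\cap M$ is the set of atoms of $p$ with support included in $R$. Both $R$ and $p\cap M$ belong to $M$. By elementarity there is a condition $q\in M$ whose atoms with support included in $R$ are exactly those of $p\cap M$. Since $\mathrm{supp}(q)\subseteq M$, the claim applies. ■

Call $j\in N$ **fresh** for $p$ if it occurs in no node mentioned by $p$.

(17) LEMMA: Let $(t,\sigma)$ be a mark not in the condition $p$, and let $j$ be fresh for $p$. If $\mathrm{ht}(\sigma)>1$, then $p\cup\{(t,\sigma j)\}$ is a condition. If $\mathrm{ht}(\sigma)=1$, then $p\cup\{(f,\sigma j,1)\mid f\text{ a face of }t\}$ is a condition.

*Proof:* No top mark is added. In the first case, by freshness, the new mark could clash only with $(t,\sigma)$. In the second case a clash would require a mark $(t',\sigma)\in p$ all of whose faces are faces of $t$. Then $t'\subseteq t$, so $t'=t$, contrary to the hypothesis. ■

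### 4.2 Derivable Assertions

(18) LEMMA: $\mathbb P$ forces every member of $\Gamma$.

*Proof:* Let $G$ be generic, and put $B_\xi=\{u\mid(u,q)\in\dot B_\xi\text{ for some }q\in G\}$. Consider a family, in the extension, of finite subsets of an ordinal below $\lambda$. By the ccc it has a nice name mentioning fewer than $\lambda$ conditions. As $\lambda$ is regular, this gives a $\zeta$-name for some $\zeta<\lambda$. So the family equals $B_\xi$ for cofinally many $\xi$ in each $\Lambda_{\gamma,i}$.

Fix $\gamma=[\mathsf V,a]\in\Gamma$, with sources $I$, and identify its tuples with the points of $\prod_i\Lambda_{\gamma,i}$. Take the scheme on $T_{a+1}$ with boxes
$$P_\tau=\{t\mid (f,\tau,1)\in\textstyle\bigcup G\text{ for all faces }f\text{ of }t\}.$$
For $\sigma$ neither the root nor a leaf, we have $t\in P_\sigma$ iff $(t,\sigma)\in\bigcup G$. This follows by induction on height. If the mark is in $\bigcup G$, the absence of clashes keeps $t$ out of every $P_{\sigma j}$. If it is not, Lemma (17) and genericity put $t$ in some $P_{\sigma j}$.

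Let $H=\bigcup_jP_{\langle j\rangle}$, a $\Sigma_{a+1}$ set. Then
$$t\in H\quad\text{iff}\quad t\setminus\{\max t\}\in B_{\max t}.$$
The forward direction holds because top marks are justified. For the other, some $q\in G$ justifies the top marks on $t$. Any extension of $q$ can be extended by $(t,\langle j\rangle)$ with $j$ fresh, so genericity gives $t\in H$.

Now let $A\subseteq\lambda^I$ belong to the extension. Order $\lambda\times I$ lexicographically, in type $\lambda$. We define a strictly increasing map $g$ on it, with $g(\alpha,i)\in\Lambda_{\gamma,i}$. At step $(\alpha,i)$ consider those $x\in A$ for which $(\alpha,i)$ is the largest of the pairs $(x_l,l)$, $l\in I$. The sets $\{g(x_l,l)\mid l\ne i\}$ are already defined for these $x$, and they form a family of finite subsets of an ordinal below $\lambda$. Choose $g(\alpha,i)=\xi\in\Lambda_{\gamma,i}$ above all earlier values, with $B_\xi$ equal to this family.

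Then $x\in A$ iff $\{g(x_i,i)\mid i\in I\}\in H$. So $A$ is a coordinatewise preimage of $H$, and $A\in\Sigma_{a+1}$. Corollary (9) gives $\gamma$. ■

### 4.3 Underivable Assertions

Fix $\mathsf W$, its set of sources $J$, and $d\geq 1$ with $J\notin K_d$. Fix an injection $x\mapsto\ulcorner x\urcorner$ of $\lambda^J$ into $\lambda$. Let $\dot A$ name the set
$$\{x\in\lambda^J\mid(\ulcorner x\urcorner,1)\in\textstyle\bigcup G\}.$$
We shall show that $\dot A$ is forced not to be $\Sigma_{d+1}$.

Suppose otherwise. There are then names $\dot C_{\nu,W}$ for subsets of $\lambda^W$, for the leaves $\nu$ of $T_{d+1}$ and $W\in\mathsf W$, with the following property. If $(\dot P_\nu)$ names the scheme with boxes $\{x\mid x|W\in\dot C_{\nu,W}\text{ for all }W\}$, then some condition $p_0$ forces
$$\dot A=\bigcup_j\dot P_{\langle j\rangle}.$$
For $y\in\lambda^W$ choose a maximal antichain $D(\nu,W,y)$ of conditions deciding whether $y\in\dot C_{\nu,W}$. Let $\mathcal H$ be $(H(\chi),\in)$ expanded by a well-ordering and by constants for $\mathbb P$, $p_0$, $D$ and $\ulcorner\cdot\urcorner$.

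The first lemma gives a meaning to "the sources on which an object depends".

(19) LEMMA: There are $x\in\lambda^J$, a model $M\prec\mathcal H$ containing $x$, and a map $\mathrm{dep}$ from $M$ to the subsets of $J$, such that:

- (a) $M_s=\{y\in M\mid\mathrm{dep}(y)\subseteq s\}$ is an elementary submodel of $\mathcal H$ for every $s\subseteq J$;
- (b) $x|s\in M_s$ for every $s\subseteq J$;
- (c) $\mathrm{dep}(\ulcorner x\urcorner)=J$.

*Proof:* We first find $x$ and points $x^k$, $k\in J$, all of the same complete type in $\mathcal H$, with $x^k$ differing from $x$ exactly at coordinate $k$.

Write $J=\{0,\dots,n-1\}$ and work in $\prod_{k<n}\omega_{k+2}$. Let $E_k$ be the set of points that are the only point of their type on their line in direction $k$. There are at most $\aleph_1$ types, so each such line has at most $\aleph_1$ points of $E_k$. Choose $x_{n-1},\dots,x_0$ in this order. When the coordinates above $k$ are fixed, at most $\aleph_{k+1}$ points of $E_k$ have those coordinates. Choose $x_k\in\omega_{k+2}$ different from the $k$th coordinate of all of them. Then $x$ lies in no $E_k$, so the points $x^k$ exist.

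Let $M$ consist of the elements definable in $\mathcal H$ from $x$. Substituting $x^k$ for $x$ in definitions gives a well-defined elementary embedding $\varepsilon_k:M\to\mathcal H$. Put
$$\mathrm{dep}(y)=\{k\mid\varepsilon_k(y)\ne y\}.$$
Each $M_s$ is closed under the definable Skolem functions, which proves (a). Clauses (b) and (c) follow from the choice of the $x^k$. ■

(20) DEFINITION: The **level** $\mathrm{lev}(u)$ of a finite set $u\subseteq\lambda$ is the least $e$ such that $u\subseteq M_s$ for some $s\in K_e$. It is $\infty$ if there is none. For a tuple $t$, let $\mu(t)$ be the largest level of a face of $t$.

The **rank** of a coin or a bit is the level of its support. The rank of a mark $(t,\sigma)$ is
$$\min\{\mathrm{lev}(t),\ \mu(t)+\mathrm{ht}(\sigma)\}.$$
The rank of a condition is the largest rank of its atoms, or $0$ if it is empty.

The committee rule enters the argument through clause (b) of the next lemma.

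(21) LEMMA:

- (a) The rank of $(t,\sigma)$ is at least $\mu(t)$, and is nondecreasing in $\mathrm{ht}(\sigma)$.
- (b) The rank of a top mark $(t,\sigma)$ is $\mathrm{lev}(t)$.
- (c) If $s\in K_e$, every condition in $M_s$ has rank at most $e$.

*Proof:* Clause (a) holds because $\mu(t)\le\mathrm{lev}(t)$. Clause (c) holds because the rank of an atom is at most the level of its support.

For (b), let $t$ have type $[\mathsf V,a]$. We need $\mathrm{lev}(t)\le\mu(t)+a$, and may assume that $e=\mu(t)<\infty$. Then $t\subseteq M$. Put $s=\bigcup_i\mathrm{dep}(t_i)$. For $k\in s$ choose $\phi(k)$ with $k\in\mathrm{dep}(t_{\phi(k)})$. For each $V\in\mathsf V$,
$$\phi^{-1}(V)\subseteq\bigcup_{i\in V}\mathrm{dep}(t_i)\in K_e.$$
So $s\in K_{e+a}$ by (11)(b), and $t\subseteq M_s$. ■

(22) LEMMA: Let $p\in\mathbb P$ and $h\ge1$. There is a condition $q$ of rank at most $h$, compatible with $p$, such that every condition of rank less than $h$ that is compatible with $q$ is compatible with $p$.

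*Proof:* It suffices to prove this for an extension of $p$. We extend $p$ twice.

*Step 1.* Consider a mark $(t,\sigma)\in p$ of rank greater than $h$, with $\mathrm{ht}(\sigma)$ a limit. Call a child $\sigma j$ **low** if $(t,\sigma j)$ has rank less than $h$. Since $\mathrm{lev}(t)>h$, this means that $\mu(t)+\mathrm{ht}(\sigma j)<h$. If $\mu(t)=\infty$, no child is low. Otherwise these ordinals increase with $j$ to $\mu(t)+\mathrm{ht}(\sigma)>h$, so only finitely many children are low.

For a low child, $(t,\sigma j)$ lies in no extension of $p$, and $\mathrm{ht}(\sigma j)\ge2$. Use Lemma (17) to add a mark $(t,\sigma jj')$. Do this for all such marks of $p$ and all their low children. The added marks have rank less than $h$, so they need no such treatment themselves.

*Step 2.* For each mark $(t,\sigma)\in p$ with $\mathrm{ht}(\sigma)=1$, each leaf $\sigma j$ mentioned by $p$, and each face $f$ of $t$, add $(f,\sigma j,0)$ unless $(f,\sigma j,1)\in p$. This introduces no clash, no mark and no new leaf. Afterwards, if $p$ contains such a mark and mentions $\sigma j$, it contains $(f,\sigma j,0)$ for some face $f$ of $t$.

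*Step 3.* List $K_h$ as $s_1,\dots,s_n$. By Lemma (16)(b), successively choose conditions $q_l\in M_{s_l}$ that include $p\cap M_{s_l}$ and are compatible with $p\cup q_1\cup\dots\cup q_{l-1}$. Put
$$q=\{\text{atoms of }p\text{ of rank at most }h\}\cup q_1\cup\dots\cup q_n.$$
The set $p\cup q$ contains no clash. By Lemma (21)(b), a top mark of $p$ of rank at most $h$ belongs to some $M_{s_l}$, hence to $q_l$, where it is justified. So $q$ is a condition compatible with $p$. Its rank is at most $h$ by Lemma (21)(c).

*Step 4.* Let $r$ have rank less than $h$ and be compatible with $q$. A clash in $p\cup r$ is included neither in $p$ nor in $q\cup r$. It therefore contains an atom of $r$, of rank less than $h$, and an atom of $p$ of rank greater than $h$. We exclude each form of clash.

*Case (C1).* The two atoms have the same rank, so this is impossible.

*Case (C2).* By Lemma (21)(a), $(t,\sigma)\in p$ has rank greater than $h$ and $(t,\sigma j)\in r$. Hence
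$$\mu(t)+\mathrm{ht}(\sigma j)<h<\mu(t)+\mathrm{ht}(\sigma).$$
So $\mathrm{ht}(\sigma)$ is a limit and $\sigma j$ is low. The mark $(t,\sigma jj')$ from Step 1 belongs to $q$ and clashes with $r$, a contradiction.

*Case (C3).* The bits have rank at most $\mu(t)$, hence at most the rank of the mark. So the mark has rank greater than $h$ and belongs to $p$. If all the bits were in $r$, then $\mu(t)<h$, and the mark would have rank at most $\mu(t)+1\le h$. So one of the bits is in $p$. By Step 2, $p$ contains $(f,\sigma j,0)$ for some face $f$ of $t$. This gives a clash of form (C1) in $p\cup r$, which has been excluded. ■

(23) LEMMA: If $p\Vdash x\in\dot P_\nu$, then some condition of rank at most $\mathrm{ht}(\nu)$, compatible with $p$, forces $x\in\dot P_\nu$.

*Proof:* We use induction on $h=\mathrm{ht}(\nu)$. Suppose that $\nu$ is a leaf. For each view $W$, the antichain $D(\nu,W,x|W)$ is a countable element of $M_W$, so it is included in $M_W$. Extend $p$ to include one member of each of these antichains. The union of the chosen members forces $x\in\dot P_\nu$. It has rank $0$, since every view belongs to $K_0$.

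For $h\ge1$, take $q$ from Lemma (22). If $q$ does not force $x\in\dot P_\nu$, then some extension $q'$ of $q$ forces $x\in\dot P_{\nu j}$ for some $j$. By induction, a condition $r$ of rank less than $h$, compatible with $q'$, forces the same. Then $r$ is compatible with $q$, hence with $p$. But $p$ forces $x\notin\dot P_{\nu j}$. ■

*Proof of Theorem (14):* Derivability is absolute, and $\mathbb P$ preserves $\omega_1$. By Lemma (18) and Proposition (13), all derivable assertions hold in the extension.

For an underivable $[\mathsf W,d]$, continue with the supposition of this subsection. Put $\xi=\ulcorner x\urcorner$. Since $\mathrm{dep}(\xi)=J\notin K_d$, the coins at $\xi$ have rank greater than $d$. The condition $p_0\in M_\emptyset$ has rank $0$, so it contains neither of them. Thus $p_0\cup\{(\xi,1)\}$ is a condition, and some extension $p$ of it forces $x\in\dot P_{\langle j\rangle}$ for some $j$.

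By Lemma (23), a condition $q$ of rank at most $d$, compatible with $p$, forces the same. This $q$ also contains no coin at $\xi$. So $p_0\cup q\cup\{(\xi,0)\}$ is a condition forcing both $x\in\dot A$ and $x\notin\dot A$, a contradiction. Hence $\dot A$ is forced not to be $\Sigma_{d+1}$, and $[\mathsf W,d]$ fails by Corollary (9). ■

## 5 Separation Results

Consistency statements in this section assume that ZFC is consistent.

(24) COROLLARY: Let $\Gamma$ and $\Delta$ be finite sets of assertions of finite order. Then ZFC proves $\bigwedge\Gamma\to\bigvee\Delta$ if and only if some member of $\Delta$ is derivable from $\Gamma$. It is decidable whether a given Boolean combination of such assertions is a theorem of ZFC.

*Proof:* The first statement combines Proposition (13) and Theorem (14). For the second, use conjunctive normal form and note that $K_d$ is computed by a finite recursion. ■

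### 5.1 The Size of the Group

For $n\ge2$, let $\rho(n)$ be the least $d$ such that $[\mathsf D_n,d]$ holds, or $\infty$ if there is none. Put $\rho(1)=0$.

(25) THEOREM: The function $\rho$ is nondecreasing and satisfies $\rho(mn)\le\rho(m)+\rho(n)$. Conversely, assume GCH. Let $r$ map the positive integers to $\omega_1\cup\{\infty\}$, with these two properties and with $r(1)=0<r(2)$. Then $\rho=r$ in a ccc extension.

*Proof:* The first statement follows from Example (12)(a),(b). For the second, apply Theorem (14) to
$$\Gamma=\{[\mathsf D_k,r(k)]\mid k\ge2,\ r(k)<\infty\}.$$
Then $\rho\le r$. For the reverse inequality, take $\mathsf W=\mathsf D_n$. We show by induction on $d$ that $r(|s|)\le d$ for every nonempty $s\in K_d$.

In case (11)(a), $|s|=1$. In case (11)(b), $s$ is divided into $k$ parts belonging to $K_e$, where $e+r(k)\le d$. If the largest part has size $m$, then
$$r(|s|)\le r(mk)\le r(m)+r(k)\le e+r(k)\le d.\qquad\blacksquare$$

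For instance, $\rho(n)=\lceil\log_kn\rceil$ is consistent for each $k\ge2$. In that model, a balanced hierarchy of committees of size $k$ is optimal for groups of every size. The resulting separation has an explicit witness.

(26) THEOREM: For every $k\ge1$ the following are jointly consistent with ZFC.

- (a) Every determinate problem for at most $k$ agents is solvable with order $1$.
- (b) For every $n>k$, the problem $\mathbf{CW}_n$ is not solvable with order $1$.

*Proof:* Use Theorem (25) with $r(n)=\lceil\log_kn\rceil$ if $k\ge2$, and with $r(n)=2\lceil\log_2n\rceil$ if $k=1$. Clause (a) follows from Example (12)(a), and is trivial for $k=1$.

Suppose that $\mathbf{CW}_n$ is solvable with order $1$. By Lemma (8), the models of its sentence $\theta$ form a $\Sigma_2$ set. Every $\Pi_2$ subset of $\mathfrak c^n$ has the form
$$\{x\mid\forall m\,\exists l\,\forall i<n\ \ x_i\in B_{i,m,l}\}.$$
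It is the preimage of that set of models under the maps $x_i\mapsto R_i=\{(m,l)\mid x_i\in B_{i,m,l}\}$. So $\Pi_2\subseteq\Sigma_2$. Then $\Sigma_2$ is a $\sigma$-algebra, and it includes every $\Sigma_h$. Since $\rho(n)<\infty$, every subset of $\mathfrak c^n$ is $\Sigma_2$. Hence $\rho(n)\le1$ and $n\le k$. ■

### 5.2 Comparison with Universal Functions

Following [LMSW14], call $F:(2^N)^{\mathsf V}\to2^N$ **$\mathsf V$-universal** if every $G:(2^N)^I\to2^N$ can be written as
$$G(x)=F\big((g_V(x|V))_{V\in\mathsf V}\big)$$
for some functions $g_V$. Say that $F$ has **level** $\alpha$ if each set $\{z\mid F(z)(m)=1\}$ is $\mathbf\Sigma^0_\alpha$ in the usual Borel hierarchy.

(27) PROPOSITION: $[\mathsf V,d]$ holds iff there is a $\mathsf V$-universal function of level $d+1$.

*Proof:* Preimages of basic open sets under $x\mapsto(g_V(x|V))_V$ are boxes. With Corollary (9), this gives the direction from right to left.

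Conversely, read each argument $z_V$ as a set of pairs $(m,\tau)$, with $m\in N$ and $\tau$ a leaf of $T_{d+1}$. Let $(P^m_\sigma)$ be the scheme with clopen boxes $P^m_\tau=\{z\mid(m,\tau)\in z_V\text{ for all }V\}$. Put $F(z)(m)=1$ iff $z\in\bigcup_jP^m_{\langle j\rangle}$. Given $G$, choose a scheme for each set $\{x\mid G(x)(m)=1\}$. Let $g_V(x|V)$ consist of the $(m,\tau)$ such that $x$ lies in the $V$-side of the box at $\tau$ in the $m$th scheme. ■

So Theorem (14) determines exactly which combinations of patterns and successor levels can carry Borel universal functions. In particular, the composition $F(F(x,y),z)$ turns a binary universal function into a ternary one, and the accompanying rise in level can be unavoidable.

## 6 Borel Solvability

The positive results above use the axiom of choice. Call a convention **Borel** if $\Psi_{V,\mathcal A}(\eta)$ is a Borel function of $\mathcal A$ for each view $V$ and history $\eta$. The proof of Lemma (8) shows that the lemma remains true for Borel conventions and boxes with Borel sides. In this section all boxes have Borel sides.

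A **local $\exists_0$-formula** is a Boolean combination of first-order formulas, each in a single vocabulary $\mathcal L_V$ with $V\in\mathsf V$. A **local $\exists_{e+1}$-formula** has the form $\exists\bar y\,\neg\varphi$, with $\varphi$ a local $\exists_e$-formula. Thus quantifiers that one agent can evaluate alone are not counted. Up to equivalence, each class is closed under conjunction and disjunction.

(28) THEOREM: Let $\Theta$ be a theory without finite models, $\mathbf K$ the set of its models with domain $N$, and $\pi=\{\theta,\neg\theta\}$. Let $d\ge1$ be finite. A Borel convention solves $(\mathbf K,\pi)$ with order $d$ if and only if each of $\theta$ and $\neg\theta$ is equivalent in $\Theta$ to a local $\exists_{d+1}$-sentence.

*Proof:* For $e\ge1$, a local $\exists_e$-formula with parameters from $N$ defines a $\Sigma_e$ set. So Lemma (8) gives the direction from right to left.

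Suppose that the problem is solved. There is then $A\in\Sigma_{d+1}$ such that, for $\mathcal S\in\mathbf K$, we have $\mathcal S\models\theta$ iff $\mathcal S_I\in A$. Assume that $\theta$ has no equivalent of the stated form. The case of $\neg\theta$ is symmetric.

There are $\mathcal A\models\Theta+\theta$ and $\mathcal B\models\Theta+\neg\theta$ such that every local $\exists_{d+1}$-sentence true in $\mathcal A$ is true in $\mathcal B$. Otherwise, by compactness, every model of $\Theta+\theta$ would satisfy such a sentence implying $\theta$ in $\Theta$. By compactness again, $\theta$ would be equivalent to a finite disjunction of them.

We may take the two-sorted structure $(\mathcal A,\mathcal B)$ to be countable and recursively saturated [BS76], relative to an oracle for the vocabularies. That is, it realizes every finitely satisfiable set of formulas in finitely many variables and parameters that is computable in this oracle.

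For $\mathcal C,\mathcal E\in\{\mathcal A,\mathcal B\}$, write $(\mathcal C,\bar u)\le_e(\mathcal E,\bar w)$ if every local $\exists_e$-formula true of $\bar u$ in $\mathcal C$ is true of $\bar w$ in $\mathcal E$. Recursive saturation gives two facts.

(29)

- (a) If $(\mathcal C,\bar u)\le_0(\mathcal E,\bar w)$, then for each view $V$ some isomorphism from $\mathcal C_V$ onto $\mathcal E_V$ takes $\bar u$ to $\bar w$.
- (b) If $(\mathcal C,\bar u)\le_{e+1}(\mathcal E,\bar w)$, then for every $\bar u'$ there is $\bar w'$ with $(\mathcal E,\bar w\bar w')\le_e(\mathcal C,\bar u\bar u')$.

Fact (a) is the usual back-and-forth on complete $\mathcal L_V$-types. For (b), realize the formulas $\varphi^{\mathcal E}(\bar w,\bar y)\to\varphi^{\mathcal C}(\bar u,\bar u')$, with $\varphi$ local $\exists_e$. They are finitely satisfiable because $\exists\bar y\,\neg(\varphi_1\vee\dots\vee\varphi_m)$ is equivalent to a local $\exists_{e+1}$-formula.

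A bijection from $N$ onto the domain of $\mathcal C$ induces a copy of $\mathcal C_I$ in $X$. These bijections form a Polish space, and the copy depends continuously on the bijection. For $\bar u$ without repetitions, say that $(\mathcal C,\bar u)$ **secures** $P\subseteq X$ if the copy lies in $P$ for comeager many bijections beginning with $\bar u$. We claim:

(30) If $P\in\Pi_e$, $(\mathcal C,\bar u)\le_e(\mathcal E,\bar w)$, and $(\mathcal E,\bar w)$ secures $P$, then $(\mathcal C,\bar u)$ secures $P$.

For $e=0$, treat each side of the box separately. Composition with the isomorphism in (29)(a) is a homeomorphism between the two sets of bijections, and it preserves the induced $\mathcal L_V$-structure. So $(\mathcal C,\bar u)$ secures each side, hence their intersection.

For $e>0$, write $P=X\setminus\bigcup_jP_j$ with $P_j\in\Pi_{e-1}$. If $(\mathcal C,\bar u)$ does not secure $P$, then by the Baire property some $(\mathcal C,\bar u\bar u')$ secures some $P_j$. Take $\bar w'$ from (29)(b). The tuple $\bar w\bar w'$ has no repetitions, since equalities are local formulas. By induction $(\mathcal E,\bar w\bar w')$ secures $P_j$, although $(\mathcal E,\bar w)$ secures $P$. This contradiction proves (30).

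Finally, $(\mathcal A,\emptyset)\le_{d+1}(\mathcal B,\emptyset)$, and $(\mathcal B,\emptyset)$ secures the $\Pi_{d+1}$ set $X\setminus A$. So $(\mathcal A,\emptyset)$ secures it too. But every copy of $\mathcal A_I$ lies in $A$. ■

(31) COROLLARY: For $n\ge2$, no Borel convention solves $\mathbf{CW}_n$ with order $1$. Whether an arbitrary convention does so is independent of ZFC.

*Proof:* Apply Theorem (28) to the theory of infinite sets in the vocabulary of $\mathbf{CW}_n$. Its syntactic condition is arithmetical, hence absolute. The condition fails in the model of Theorem (26) with $k=1$, obtained by forcing over the constructible universe. So it is false. Independence follows from that model and Proposition (10). ■

## 7 Final Notes

Agents with actions and guesses, contexts, signalling by identities, and leadership conventions come from [AM01]. They build on identification in the limit [Gol67], its first-order form [MO98], and learning to coordinate [MO99]. Iterated limits were studied by Schubert [Sch74]. That histories define boxes is the basic observation of communication complexity [Yao79]. Leach [Lea26] studies terminating protocols on infinite inputs. An independence result for a statistical notion of learning is in [BHM+19].

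For the pattern $\mathsf D_2$, Corollary (9) leads to the classical hierarchy generated by abstract rectangles. Proposition (10) is the argument of Kunen [Kun68] and Rao [Rao69]. Kunen also showed that the rectangles need not generate all subsets of the plane. Miller [Mil79, Thm. 37] obtained models with prescribed lengths for this hierarchy, which concerns the single value $\rho(2)$.

The closest work is that of Larson, Miller, Steprāns and Weiss [LMSW14]. They relate rectangles to universal functions, as in Proposition (27), and they introduce universal functions with overlapping sets of variables. They use composition to prove that binary and ternary universal functions exist together. They also prove that universality for the pattern $\mathsf F$ is strictly weaker, as part of a strict hierarchy. The committee rule is their composition argument, with the levels recorded. What is new here is its completeness: Theorem (14) controls all patterns and all orders simultaneously. I know of no earlier proof of that theorem or of Theorems (25), (26) and (28).

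Forcing with marked well-founded trees, and proving lower bounds by ranks of conditions, are due to Miller [Mil79, Mil95]. Step 1 of Lemma (22) is his device for limit nodes. Reflection of a finite condition into an elementary submodel, as in Lemma (16)(b), is used by Brendle [Bre16]. The choice of $x$ in Lemma (19) follows Kuratowski [Kur51]. The new ingredient is the rank of Definition (20), which combines height in a tree with dependence on sources.

Theorem (28) is a counterpart for groups of the $\exists\forall$ characterization of [MO98], quoted in [AM01, Thm. (17)]. Its proof uses Vaught's category method [Vau74].

Our models have $\mathfrak c=\aleph_{\omega+1}$. A small continuum can bring further implications, as Proposition (10) shows. I leave open which implications hold when $\mathfrak c=\aleph_2$, and in particular whether $[\mathsf D_2,1]$ then implies $[\mathsf D_3,1]$.
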